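\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,booktabs,hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\PP{\mathcal{P}}
\newcommand\MM{\mathcal{M}}
\newcommand\EE{\mathcal{E}}
\newcommand\one{\mathbf{1}}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\range}{range}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{Optimal values and minimizers of set optimization problems with solvency cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We ask how special the risk compensation problem, which is built from two bid-ask matrices, is among polyhedral convex set optimization problems. For three eligible assets, a polyhedron is an optimal value of such a problem if and only if its facet normals are strictly positive and its edges are parallel to coordinate planes. A polyhedron with $f$ facets is realized exactly by an explicit market with $2f+3$ assets. The characterization fails for four eligible assets. The sets of minimizers are not special at all: up to a homeomorphism given by a linear map, two eligible assets suffice to produce the set of minimizers of any polyhedral convex set optimization problem with bounded domain.
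\end{abstract}

\section{Introduction}

Network problems have accompanied linear programming from its beginnings. They supply many of its standard examples, yet they are far from typical linear programs. When a new problem class is introduced by a network example, it is therefore worth asking how much of the class the example displays. We study this question for polyhedral convex set optimization and the example by which L\"ohne \cite{Loe23} motivates his solution method.

Let $F$ be a set-valued mapping between Euclidean spaces whose graph is a convex polyhedron, and let $C$ be a polyhedral convex cone in its image space. The associated \emph{polyhedral convex set optimization problem} is
\begin{equation}\label{eq:p}\tag{P}
 \min F(x)+C \quad\text{with respect to } \supseteq .
\end{equation}
A point $x$ in $\dom F=\{x \mid F(x)\neq\emptyset\}$ is a \emph{minimizer} if no set $F(x')+C$ strictly contains $F(x)+C$. We then call $F(x)+C$ an \emph{optimal value}. The union $\PP$ of all sets $F(x)+C$ is the \emph{upper image}.

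A \emph{bid-ask matrix} for $n$ assets is a matrix $(\pi_{ij})\in\R^{n\times n}$ with $\pi_{ii}=1$ and $0<\pi_{ij}\le\pi_{ik}\pi_{kj}$. Its \emph{solvency cone} $K$ is generated by the unit vectors $e^i$ and the vectors $\pi_{ij}e^i-e^j$, see \cite{Sch04}. (The unit vectors are redundant unless the market is frictionless.) The first $q$ assets are called \emph{eligible}. For a portfolio $x\in\R^n$, we call
$$ R_K(x)=\{y\in\R^q \mid x+(y,0)\in K\}$$
a \emph{risk set}. It is a deterministic instance of a value of a set-valued risk measure \cite{JMT04,HHR11}. Given two solvency cones $K_1,K_2$ and an initial portfolio $\bar x$, the \emph{risk compensation problem} of \cite[Section 2 and Example 8.1]{Loe23} is
\begin{equation}\label{eq:rc}\tag{RC}
 \min R_{K_2}(x) \quad\text{s.t.}\quad x\in\{\bar x\}-K_1 .
\end{equation}
Here a bank trades in the first market so as to leave its customers as many ways as possible to become solvent in the second. This is an instance of \eqref{eq:p} with $C=\R^q_+$, a cone which every risk set absorbs.

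We fix the number $q$ of eligible assets, allow any number of further assets, and ask two questions. Which polyhedra occur as optimal values or upper images of \eqref{eq:rc}? Which sets occur as sets of minimizers?

Sections \ref{sec:cones} to \ref{sec:four} treat the first question. Call $P\subseteq\R^q$ a \emph{positive polyhedron} if it is the intersection of finitely many, and at least one, half-spaces $\{y\mid w^Ty\ge\beta\}$ with all components of $w$ strictly positive. Say that $P$ has the \emph{edge property} if the direction of every one-dimensional face has at most two nonzero components. Both conditions are necessary. Our first main result, Theorem \ref{thm:three}, shows that they are sufficient for $q\le3$, with a number of assets that is linear in the number of facets. For $q\ge4$ they are not sufficient. Section \ref{sec:min} treats the second question. Our second main result, Theorem \ref{thm:min}, shows that already $q=2$ reproduces the set of minimizers of every instance of \eqref{eq:p} with bounded domain, whatever its image dimension and ordering cone.

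We are not aware of earlier work on either question for \eqref{eq:rc}, but there are close relatives of the first. L\"ohne and Rudloff \cite{LoeRud15} describe the duals of solvency cones and relate them to flows with gains. Polyhedra with the edge property are the \emph{polybasic polyhedra} of Fujishige, Makino, Takabatake and Kashiwabara \cite{FMTK04}. Their connection with submodularity and with such flows is known, see also \cite{FelKna11}, so the necessity of the edge property is not new. The closest converse results concern cut functions with hidden variables. Billionnet and Minoux \cite{BilMin85} represent all cubic submodular functions in this way. \v Zivn\'y, Cohen and Jeavons \cite{ZCJ09} show that some submodular functions of four variables have no such representation, and Section \ref{sec:four} adapts their argument. Negative results of a similar kind for indivisible goods appear in \cite{OstPae15,HLSV21}.

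In our setting, the positive result of \cite{BilMin85} concerns the shape of a single facet. Theorem \ref{thm:three} has to realize arbitrarily many facets, with different normals, in one finite market. Its construction was suggested by the planar networks used in total positivity \cite{FomZel00} and by the positive and negative bids of product-mix auctions \cite{BGKL19}. No result from these theories is used. The proof of Theorem \ref{thm:min} starts with the known passage from a set optimization problem to a vector optimization problem by support functions, compare \cite{Jahn15,Loe23ex}.

\section{Solvency cones generated by prices}\label{sec:cones}

In this section we describe how all our markets are obtained. The dual cone of a solvency cone $K$ is
$$K^+=\{z \mid \forall x\in K:\ z^Tx\ge0\}=\{z\in\R^n_+ \mid \forall i,j:\ z_j\le\pi_{ij}z_i\}.$$
It contains the rows of the bid-ask matrix, and its nonzero elements are strictly positive. We write $z_E=(z_1,\dots,z_q)$. Then
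\begin{equation}\label{eq:risk}
 R_K(x)=\{y\in\R^q \mid \forall z\in K^+:\ z^Tx+z_E^Ty\ge0\}.
\end{equation}
Since $K^+$ is finitely generated, every risk set is a positive polyhedron.

\begin{prop}\label{prop:prices}
Let $Z\subseteq\R^n$ be a nonempty compact set of strictly positive vectors. Then $\pi_{ij}=\max_{z\in Z}z_j/z_i$ defines a bid-ask matrix. Its solvency cone $K(Z)$ satisfies $Z\subseteq K(Z)^+$. Every homogeneous linear inequality in at most two variables which holds on $Z$ also holds on $K(Z)^+$.
\end{prop}
\begin{proof}
The first two claims follow from the definitions. An inequality as in the last claim either has only nonnegative coefficients or can be written as $z_j\le cz_i$. In the second case $c\ge\pi_{ij}$.
\end{proof}

\begin{cor}\label{cor:gen}
Let $c_{ij}>0$ for all $i\ne j$. The cone $K$ generated by the unit vectors and the vectors $c_{ij}e^i-e^j$ is either $\R^n$ or a solvency cone.
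\end{cor}
\begin{proof}
If $K\neq\R^n$, then $Z=\{z\in K^+\mid z_1=1\}$ is nonempty and compact, consists of strictly positive vectors, and generates $K^+$. Proposition \ref{prop:prices} gives $K^+=K(Z)^+$.
\end{proof}

\begin{prop}\label{prop:same}
For $P\subsetneq\R^q$, the following statements are equivalent.
\begin{enumerate}[(i)]
\item $P$ is a risk set.
\item $P$ is an optimal value of an instance of \eqref{eq:rc}.
\item $P$ is the upper image of an instance of \eqref{eq:rc}.
\end{enumerate}
The same number of assets can be used in all three statements.
\end{prop}
\begin{proof}
If $P=R_K(\bar x)$, take $K_1=K_2=K$. Every feasible $x$ satisfies $R_K(x)\subseteq R_K(\bar x)$, which gives (ii) and (iii). Clearly (ii) implies (i). The upper image of \eqref{eq:rc} is $\{y\mid\bar x+(y,0)\in K_1+K_2\}$, so (iii) implies (i) by Corollary \ref{cor:gen}.
\end{proof}

\section{Necessary conditions}\label{sec:nec}

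For $P\subseteq\R^q$, let $\rho_P(w)=\inf_{y\in P}w^Ty$. Linear programming duality gives
\begin{equation}\label{eq:dual}
 \rho_{R_K(x)}(w)=\max\{-z^Tx \mid z\in K^+,\ z_E=w\},
\end{equation}
where $\max\emptyset=-\infty$. The next statement is the counterpart for solvency cones of the multimorphism inequalities in \cite{ZCJ09}.

\begin{prop}\label{prop:T}
Let $T:\R^m_+\to\R^m_+$ be positively homogeneous and preserve both the componentwise order and the sum of the components. For $w^1,\dots,w^m\in\R^q_+$, define $\tilde w^1,\dots,\tilde w^m$ by $\tilde w^k_i=T_k(w^1_i,\dots,w^m_i)$. Then every risk set $P$ satisfies
$$\sum_{k=1}^m\rho_P(\tilde w^k)\ge\sum_{k=1}^m\rho_P(w^k).$$
\end{prop}
\begin{proof}
Let $P=R_K(x)$. We may assume that the right-hand side is finite. Let $z^k$ be optimal in \eqref{eq:dual} for $w^k$, and put $\tilde z^k_i=T_k(z^1_i,\dots,z^m_i)$. By monotonicity and homogeneity, the inequalities $z_j\le\pi_{ij}z_i$ pass from the vectors $z^k$ to the vectors $\tilde z^k$. Thus $\tilde z^k\in K^+$ and $\tilde z^k_E=\tilde w^k$. Since $\sum_k\tilde z^k=\sum_kz^k$, the claim follows from \eqref{eq:dual}.
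\end{proof}

\begin{cor}\label{cor:edge}
Every risk set has the edge property.
\end{cor}
\begin{proof}
Let $y$ be a relative interior point of a one-dimensional face with direction $d$ of a risk set $P$. The cone $N=\{w\mid\rho_P(w)=w^Ty\}\subseteq\R^q_+$ spans $d^\perp$. Apply Proposition \ref{prop:T} with $T=(\min,\max)$ to two elements of $N$. Since $\rho_P(w)\le w^Ty$ for all $w$, their componentwise maximum again belongs to $N$.

Take $w\in\ri N$. For all small $u\in d^\perp$, we obtain $w+u^+=\max\{w,w+u\}\in N$ and hence $d^Tu^+=0$. If $d_id_j>0$ for some $i\ne j$, this fails for small positive multiples $u$ of $d_je^i-d_ie^j$. Thus $d$ has at most one positive and at most one negative component.
\end{proof}

\section{Three eligible assets}\label{sec:three}

The aim of this section is to prove the converse for $q\le3$. Let $P\subseteq\R^3$ be a positive polyhedron with the edge property and with $f$ facets. A risk set can be translated by changing the eligible part of the portfolio. We therefore assume that every nonempty face of $P$ contains a strictly positive point. Writing $(s,t)=(y_2,y_3)$, we have
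$$P=\{(y_1,s,t)\mid y_1\ge\varphi(s,t)\},\qquad \varphi(s,t)=\max_{v\in V}\,(\beta_v-a_vs-b_vt),$$
where $V$ indexes the facets and $a_v,b_v,\beta_v>0$.

The facets project to the \emph{cells} of a subdivision of the $(s,t)$-plane. Suppose that two cells $v$ and $u$ share an edge, with $u$ to the right of it or above it. The corresponding edge of $P$ is orthogonal to $(1,a_v,b_v)$ and $(1,a_u,b_u)$, and one coordinate is constant along it. As $\varphi$ is convex, there are three cases:
\begin{center}
\begin{tabular}{ll}
\emph{vertical edge} ($s$ constant): & $a_u<a_v$ and $b_u=b_v$,\\
\emph{horizontal edge} ($t$ constant): & $a_u=a_v$ and $b_u<b_v$,\\
\emph{level edge} ($\varphi$ constant): & $(a_u,b_u)=\theta(a_v,b_v)$ with $0<\theta<1$.
\end{tabular}
\end{center}
Let $a$ and $b$ be the functions with values $a_v$ and $b_v$ in the interior of cell $v$. Along axis-parallel lines which contain no edge and no vertex, the three cases show that
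\begin{equation}\label{eq:mono}
\begin{aligned}
 &a,\ b \text{ and } a/b \text{ do not increase when moving to the right,}\\
 &a,\ b \text{ and } b/a \text{ do not increase when moving upwards.}
\end{aligned}
\end{equation}

An interior point of cell $v$ receives the \emph{label} $v$ if $\varphi>0$ there, and a new label $v'$ if $\varphi<0$ there. We put $a_{v'}=a_v$ and $b_{v'}=b_v$. Intersect with $\R^2_+$ each level edge, and also the zero set of $\varphi$ within each cell. The resulting segments of positive length are called \emph{level segments}. By our assumption on the position of $P$, the function $\varphi$ is positive on all level edges, and neither coordinate axis contains an edge.

A level segment $\sigma$ has negative slope, finite width $s_\sigma$ and finite height $t_\sigma$. It separates an inner label $i(\sigma)$ on its lower left from an outer label $o(\sigma)$ on its upper right. Since $\varphi$ is constant on $\sigma$,
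\begin{equation}\label{eq:slope}
 a_\ell s_\sigma=b_\ell t_\sigma\qquad\text{for }\ell\in\{i(\sigma),o(\sigma)\}.
\end{equation}

We now define the market. Besides the three eligible assets, it has one asset for each of the $2f$ labels. For strictly positive $w\in\R^3$, define $z(w)\in\R^{2f+3}$ by
\begin{equation}\label{eq:z}
 z(w)_E=w,\qquad z(w)_{v'}=\min\Big\{\frac{w_2}{a_v},\frac{w_3}{b_v}\Big\},\qquad z(w)_v=\max\{w_1,z(w)_{v'}\}.
\end{equation}
Let $Z=\{z(1,a_v,b_v)\mid v\in V\}$ and $K=K(Z)$. The portfolio is
\begin{equation}\label{eq:x}
 x=-\varphi(0,0)\,e^1+\sum_\sigma s_\sigma\big(a_{i(\sigma)}e^{i(\sigma)}-a_{o(\sigma)}e^{o(\sigma)}\big),
\end{equation}
where the sum runs over all level segments. We shall prove $R_K(x)=P$.

For $z\in K^+$, let $\zeta$ be the function which takes the value $z_\ell$ at the points with label $\ell$.

\begin{prop}\label{prop:rules}
Let $z\in K^+$ and $w=z_E$.
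\begin{enumerate}[(i)]
\item Where $\varphi>0$, we have $\zeta\ge w_1$. Where $\varphi<0$, we have $a\zeta\le w_2$ and $b\zeta\le w_3$.
\item $\zeta$ does not decrease when a vertical edge is crossed to the right or a horizontal edge is crossed upwards.
\item $a\zeta$ does not increase when a level segment is crossed from its inner to its outer side.
\end{enumerate}
\end{prop}
\begin{proof}
Each assertion consists of inequalities between two components of $z$. By Proposition \ref{prop:prices}, it suffices to check them for $z=z(w)$. Assertion (i) is immediate. Assertion (ii) holds because the expressions in \eqref{eq:z} are nonincreasing in $a_v$ and $b_v$. On the zero set of $\varphi$, assertion (iii) reads $z_v\ge z_{v'}$. On both sides of a level edge we have
$$a\zeta=\max\{aw_1,\min\{w_2,w_3\,a/b\}\},$$
and crossing the edge decreases $a$ and preserves $a/b$.
\end{proof}

Call $(s_0,t_0)$ \emph{generic} if it is interior to a cell, the numbers $s_0$, $t_0$ and $\varphi(s_0,t_0)$ are positive, and the two axis-parallel lines through it contain no edge and no vertex. The next proposition is the core of the construction.

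\begin{prop}\label{prop:core}
Let $(s_0,t_0)$ be a generic point of cell $v$, and let $y^0=(\varphi(s_0,t_0),s_0,t_0)$. Then
$$ z^Tx+z_E^Ty^0\ge0\qquad\text{for all }z\in K^+,$$
with equality for $z=z(1,a_v,b_v)$.
\end{prop}
\begin{proof}
Let $z\in K^+$ and $w=z_E$. By \eqref{eq:slope} and Proposition \ref{prop:rules}\,(iii),
$$ m_\sigma:=s_\sigma\big(a_{i(\sigma)}z_{i(\sigma)}-a_{o(\sigma)}z_{o(\sigma)}\big)
 =t_\sigma\big(b_{i(\sigma)}z_{i(\sigma)}-b_{o(\sigma)}z_{o(\sigma)}\big)\ge0 .$$
Let $\mu$ be the measure which spreads the mass $m_\sigma$ uniformly over each level segment $\sigma$. Up to a $\mu$-null set, $\R^2_+$ is the disjoint union of its subsets
$$\Omega_1=\{s<s_0,\ t>t_0\},\qquad \Omega_2=\{t<t_0\},\qquad \Omega_3=\{s>s_0,\ t>t_0\}.$$
Hence \eqref{eq:x} gives
\begin{equation}\label{eq:total}
 z^Tx=-w_1\varphi(0,0)+\mu(\Omega_1)+\mu(\Omega_2)+\mu(\Omega_3).
\end{equation}

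Fix $s\in(0,s_0)$. Move upwards from $(s,t_0)$, where $\varphi>0$, until the zero set of $\varphi$ has just been crossed. No level segment lies beyond this point. For all but finitely many $s$, the path crosses only horizontal edges and level segments, one at a time. By Proposition \ref{prop:rules}, the function $a\zeta$ starts with a value of at least $w_1a(s,t_0)$, ends with a value of at most $w_2$, and does not decrease at horizontal edges. At a level segment $\sigma$ it drops by $m_\sigma/s_\sigma$. Therefore
$$\sum_{\sigma\text{ crossed}}\frac{m_\sigma}{s_\sigma}\ge w_1a(s,t_0)-w_2 .$$
Since $a=-\partial\varphi/\partial s$, integration over $s\in(0,s_0)$ yields
\begin{equation}\label{eq:one}
 \mu(\Omega_1)\ge w_1\big(\varphi(0,t_0)-\varphi(s_0,t_0)\big)-w_2s_0 .
\end{equation}
Likewise, for $t\in(0,t_0)$, move to the right from $(0,t)$. The function $b\zeta$ starts with at least $w_1b(0,t)$, ends with at most $w_3$, does not decrease at vertical edges, and drops by $m_\sigma/t_\sigma$ at $\sigma$. Integration over $t$ yields
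\begin{equation}\label{eq:two}
 \mu(\Omega_2)\ge w_1\big(\varphi(0,0)-\varphi(0,t_0)\big)-w_3t_0 .
\end{equation}
Inserting \eqref{eq:one}, \eqref{eq:two} and $\mu(\Omega_3)\ge0$ into \eqref{eq:total} proves the inequality.

Now let $w=(1,a_v,b_v)$ and $z=z(w)$. We show that all three estimates are exact. To this end we compare the values of $a$ and $b$ with those at $(s_0,t_0)$, applying \eqref{eq:mono} to one horizontal and one vertical move.

On $\Omega_1$ we have $a/b\ge a_v/b_v$. Thus $\zeta=\max\{1,a_v/a\}$ where $\varphi>0$, and $\zeta=a_v/a$ where $\varphi<0$. Hence $a\zeta$ does not change at horizontal edges, and it ends with the value $a_v=w_2$. At the starting point $(s,t_0)$ we have $a\ge a_v$, so $\zeta=1=w_1$. This gives equality in \eqref{eq:one}.

On the part of $\Omega_2$ with $s<s_0$ we have $\varphi>0$ and $b\ge b_v$, so $\zeta=1$. On the part with $s>s_0$ we have $b/a\ge b_v/a_v$. Throughout $\Omega_2$ we thus have $\zeta=\max\{1,b_v/b\}$ where $\varphi>0$, and $\zeta=b_v/b$ where $\varphi<0$. Hence $b\zeta$ starts with $w_1b(0,t)$, does not change at vertical edges, and ends with $b_v=w_3$. This gives equality in \eqref{eq:two}.

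On $\Omega_3$ we have $a\le a_v$ and $b\le b_v$. Thus $a\zeta=\min\{a_v,b_v\,a/b\}$ for either sign of $\varphi$. This expression does not change across a level segment, so $\mu(\Omega_3)=0$.
\end{proof}

We obtain the first main result.

\begin{thm}\label{thm:three}
Let $q\le3$. For $P\subsetneq\R^q$, the following statements are equivalent.
\begin{enumerate}[(i)]
\item $P$ is an optimal value of an instance of \eqref{eq:rc}.
\item $P$ is the upper image of an instance of \eqref{eq:rc}.
\item $P$ is a positive polyhedron with the edge property.
\end{enumerate}
If these statements hold and $P$ has $f$ facets, then $n=2f+3$ assets suffice in (i) and (ii).
\end{thm}
\begin{proof}
By \eqref{eq:risk}, Proposition \ref{prop:same} and Corollary \ref{cor:edge}, it remains to show that a polyhedron as in (iii) is a risk set in a market with $2f+3$ assets. Let $q=3$, and take $K$ and $x$ as above.

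Every cell $v$ contains a generic point. The equality in Proposition \ref{prop:core} gives $z(1,a_v,b_v)^Tx=-\beta_v$. By \eqref{eq:risk}, all facet inequalities of $P$ hold on $R_K(x)$. Thus $R_K(x)\subseteq P$.

By the inequality in Proposition \ref{prop:core}, the closed set $R_K(x)$ contains a dense subset of $\partial P\cap\R^3_+$, and hence all of it. Since $0\notin P$, the segment from $0$ to any point of $P\cap\R^3_+$ meets $\partial P$. It follows that $P\cap\R^3_+\subseteq R_K(x)$. Every minimal face of $P$ meets $\R^3_+$, so $P=(P\cap\R^3_+)+0^+P$, where $0^+P$ is the recession cone. It remains to show $(r,0)\in K$ for all $r\in0^+P$.

If $r$ has a zero component, this follows from Proposition \ref{prop:prices}, because $r^Tz_E\ge0$ holds on $Z$. Such vectors generate $0^+P$. Indeed, if $P$ contains no line, every extreme direction of $0^+P$ is the direction of an unbounded edge. Otherwise the lineality space of $P$ is a plane or is parallel to a one-dimensional face. In both cases it is spanned by vectors with a zero component, and every $r\in0^+P$ differs from a vector with a zero component by an element of this space. Thus $R_K(x)=P$.

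For $q=2$, apply this to $\{(y_1,s,t)\mid(y_1,s+t)\in P\}$, whose one-dimensional faces are parallel to $(0,1,-1)$, and then regard the third asset as not eligible. For $q=1$, use $\{(y_1,s,t)\mid y_1+s+t\in P\}$ in the same way.
\end{proof}

\begin{rem}
For $q=2$ the edge property is void, so every positive polyhedron occurs. If $P$ is rational, the translation can be chosen rational. Then the bid-ask matrix and the portfolio \eqref{eq:x} are rational as well.
\end{rem}

\section{More than three eligible assets}\label{sec:four}

In this section we show that the bound $q\le3$ is sharp. We follow the separation argument of \cite[Section 3.3]{ZCJ09}. The resulting condition is a form of Ingleton's inequality \cite{Ing71}. We write $\one$ for the all-ones vector and $\one_S$ for the indicator vector of $S$, and we omit braces and commas in small sets.

\begin{prop}\label{prop:four}
For every $q\ge4$ there is a positive polyhedron $P\subseteq\R^q$ with the edge property whose Hausdorff distance, in the $\ell_1$-norm, from every risk set is at least $1/20$.
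\end{prop}
\begin{proof}
Define a map $\kappa$ on the subsets of a five-element set $\mathsf{abcde}$ which fixes the empty set and the whole set, and which otherwise acts as follows.
\begin{center}
\begin{tabular}{cll}
\toprule
size & exceptional sets & all other sets\\
\midrule
1 & $\mathsf c\mapsto\mathsf e,\quad \mathsf e\mapsto\mathsf e$ & $\mapsto\mathsf d$\\
2 & $\mathsf{bd}\mapsto\mathsf{cd},\quad \mathsf{ce}\mapsto\mathsf{ce}$ & $\mapsto\mathsf{de}$\\
3 & $\mathsf{abc}\mapsto\mathsf{ade},\quad \mathsf{ade}\mapsto\mathsf{bde}$ & $\mapsto\mathsf{cde}$\\
4 & $\mathsf{abde}\mapsto\mathsf{bcde},\quad \mathsf{acde}\mapsto\mathsf{bcde}$ & $\mapsto\mathsf{acde}$\\
\bottomrule
\end{tabular}
\end{center}
This map preserves cardinality. A comparison of consecutive rows shows that it preserves inclusion. Hence
$$T(\xi)=\int_0^\infty\one_{\kappa(\{k\,\mid\,\xi_k>\theta\})}\,d\theta$$
satisfies the assumptions of Proposition \ref{prop:T}, and $T(\one+\one_J)=\one+\one_{\kappa(J)}$.

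For $S\subseteq\{1,\dots,q\}$, let $w_S=\one+\one_S$. Apply Proposition \ref{prop:T} to $w_{12}$, $w_{13}$, $w_{14}$, $w_{23}$, $w_{24}$, indexed by $\mathsf a,\dots,\mathsf e$. The elements $1,2,3,4$ occur in the positions $\mathsf{abc},\mathsf{ade},\mathsf{bd},\mathsf{ce}$, which $\kappa$ maps to $\mathsf{ade},\mathsf{bde},\mathsf{cd},\mathsf{ce}$. Thus every risk set $R$ satisfies
\begin{equation}\label{eq:ingleton}
 \sum_{S\in\{1,2,34,123,124\}}\rho_R(w_S)\ \ge\sum_{S\in\{12,13,14,23,24\}}\rho_R(w_S).
\end{equation}

For $S\subseteq1234$, let $r(S)=0,2,3,4,4$ if $|S|=0,1,2,3,4$, respectively, with the single exception $r(34)=4$. Extend $r$ by $r(S)=r(S\cap1234)$. This is the well-known submodular function derived from the V\'amos matroid. Its base polytope
$$Q=\{y\in\R^q\mid\one^Ty=4,\ \forall S:\ \one_S^Ty\le r(S)\}$$
has all edges parallel to vectors $e^i-e^j$ and satisfies $\max_{y\in Q}\one_S^Ty=r(S)$, see \cite{Fuj05}. Let $K_0\subseteq\R^q$ be the pointed solvency cone with $\pi_{ij}=2$ for $i\ne j$, and put $P=K_0-Q$.

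The facet normals of $P$ lie in $K_0^+$, so $P$ is positive. Every edge of $P$ is parallel to an edge of $Q$ or to an extreme ray of $K_0$, so $P$ has the edge property. Since $w_S\in K_0^+$, we have $\rho_P(w_S)=-4-r(S)$. For $P$, the two sides of \eqref{eq:ingleton} are therefore $-36$ and $-35$. Passing to a set at Hausdorff distance $\delta$ changes each of the ten terms by at most $2\delta$. For a risk set this requires $20\delta\ge1$.
\end{proof}

\section{Realizing sets of minimizers}\label{sec:min}

We now turn from the values to the minimizers. We first describe the minimizers of \eqref{eq:p} by faces of a simplex, in a way that is stable under perturbation of the objectives. This stability then allows us to replace the objectives by asset prices.

Let $\Delta=\{\lambda\in\R^d_+\mid\one^T\lambda=1\}$ and $\square=[-1,1]^d$. For $U\subseteq\R^d$, let $\Opt(U)$ be the set of all $\lambda\in\Delta$ which maximize $u^T\lambda$ over $\Delta$ for some $u\in U$. It is the union of those faces of $\Delta$ whose normal cones meet $U$. These cones are closed and finite in number. Hence, for compact $U$,
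\begin{equation}\label{eq:stable}
 \Opt(U+\delta\square)=\Opt(U)\qquad\text{for all sufficiently small }\delta>0 .
\end{equation}
Call $\lambda\in\Delta$ \emph{$U$-efficient} if there is no $\lambda'\in\Delta$ with $u^T\lambda'\ge u^T\lambda$ for all $u\in U$ and with strict inequality for some $u\in U$. By Isermann's theorem \cite{Ise74}, the efficient points of a multi-objective linear program are the maximizers of the strictly positive combinations of its objectives. For a polytope $U$, the set of $U$-efficient points is thus $\Opt(\ri U)$.

\begin{prop}\label{prop:simplex}
Let $\dom F\subseteq\R^k$ be nonempty and bounded, and let $\MM$ be the set of minimizers of \eqref{eq:p}. Then there are $d\ge1$, a nonempty polytope $U_0\subseteq\R^d$ and a linear map $L:\R^d\to\R^k$ which maps $\Opt(U_0)$ bijectively onto $\MM$.
\end{prop}
\begin{proof}
Write $F(x)+C=\{y\mid Ax+By\le c\}$, where $B$ has rows $B_1,\dots,B_m$ and $m\ge1$. For $x\in\dom F$, put $g_i(x)=\max\{B_iy\mid y\in F(x)+C\}$. Then $F(x)+C=\{y\mid By\le g(x)\}$. Hence $F(x)+C\subseteq F(x')+C$ if and only if $g(x)\le g(x')$.

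The set $\{(x,\eta)\mid x\in\dom F,\ \eta\le g(x)\}$ is a convex polyhedron with recession cone $\{0\}\times(-\R^m_+)$. Let its $d$ vertices be the columns of the matrix $\Lambda=\binom{L}{M}$, where $L$ holds the $x$-parts. Then $M\lambda\le g(L\lambda)$ on $\Delta$, and every $x\in\dom F$ equals $L\lambda$ for some $\lambda\in\Delta$ with $M\lambda=g(x)$. Let $U$ be the convex hull of the rows of $M$. It follows that $\lambda$ is $U$-efficient if and only if $L\lambda\in\MM$ and $M\lambda=g(L\lambda)$. Thus $L$ maps $\Opt(\ri U)$ onto $\MM$, and the preimage of $x\in\MM$ in this set is the fibre $\{\lambda\in\Delta\mid\Lambda\lambda=(x,g(x))\}$.

Next we select one point from each fibre. Every edge of a fibre is parallel to a vector of minimal support in $\ker\Lambda\cap\one^\perp$, and there are only finitely many such directions. Choose $\omega\in\R^d$ orthogonal to none of them. Then $\omega$ has a unique maximizer on every fibre. By linear programming duality, $\lambda$ maximizes $\omega$ on its own fibre if and only if $\lambda\in\Opt(H)$, where $H=\{\omega\}+\range\Lambda^T$. Hence $L$ maps
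$$\EE=\Opt(\ri U)\cap\Opt(H)$$
bijectively onto $\MM$.

The set $\EE$ is a nonempty union of faces of $\Delta$. For each nonempty face $\Phi\subseteq\EE$, choose $u_\Phi\in\ri U$ and $u'_\Phi\in H$ which both attain their maximum over $\Delta$ on all of $\Phi$. For $\varepsilon>0$, let $U_0$ be the convex hull of the vectors $u_\Phi+\varepsilon u'_\Phi$. Clearly $\EE\subseteq\Opt(U_0)$. The convex hull of the $u_\Phi$ is a compact subset of $\ri U$, so \eqref{eq:stable} gives $\Opt(U_0)\subseteq\Opt(\ri U)$ for small $\varepsilon$. Finally, $U\subseteq\range\Lambda^T$ implies $U_0\subseteq\varepsilon H$, and so $\Opt(U_0)\subseteq\Opt(H)$. Thus $\Opt(U_0)=\EE$.
\end{proof}

In the next statement, $\tau$ stands for the price of the second eligible asset in units of the first.

\begin{prop}\label{prop:stairs}
Let $U_0\subseteq\R^d$ be a nonempty polytope. There are finitely many numbers $\tau_l\in[1,2]$ and $c_{jl}>0$, $j=1,\dots,d$, with the following property. If
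$$\theta_{jl}(\tau)=c_{jl}\min\{1,\tau/\tau_l\},\qquad\psi_j(\tau)=\max_l\theta_{jl}(\tau),$$
then $\Opt(U_0)$ is the set of $\psi([1,2])$-efficient points.
\end{prop}
\begin{proof}
Choose $\delta>0$ with $\Opt(U_0+3\delta\square)=\Opt(U_0)$. Let $\gamma:[1,2]\to U_0+2\delta\square$ be a continuous piecewise affine curve through all vertices of this polytope. For small $\eta>0$, each function $\chi_j(\tau)=1+\tau+\eta\gamma_j(\tau)$ is positive and increasing, and $\chi_j(\tau)/\tau$ is decreasing.

Take a grid $1=\tau_1<\dots<\tau_p=2$ and put $c_{jl}=\chi_j(\tau_l)$. The two monotonicity properties give $\theta_{jl}\le\chi_j$. Hence $\chi_j(\tau_l)\le\psi_j(\tau)\le\chi_j(\tau)$ for $\tau\in[\tau_l,\tau_{l+1}]$. If the grid is fine enough, the piecewise affine curve
$$\tilde\gamma(\tau)=\frac{\psi(\tau)-(1+\tau)\one}{\eta}$$
satisfies $\tilde\gamma(\tau)-\gamma(\tau)\in\delta\square$ for all $\tau$. A comparison of support functions shows that the polytope $U_1=\conv\tilde\gamma([1,2])$ satisfies
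$$U_0+\delta\square\subseteq U_1\subseteq U_0+3\delta\square .$$
Thus the set of $U_1$-efficient points is $\Opt(\ri U_1)=\Opt(U_0)$. For $\lambda,\lambda'\in\Delta$ we have $\psi(\tau)^T(\lambda'-\lambda)=\eta\,\tilde\gamma(\tau)^T(\lambda'-\lambda)$. So these are also the $\psi([1,2])$-efficient points.
\end{proof}

We can now prove the second main result.

\begin{thm}\label{thm:min}
Consider any instance of \eqref{eq:p} such that $\dom F$ is nonempty and bounded. Then there are an instance of \eqref{eq:rc} with two eligible assets and a linear map which maps the set of minimizers of \eqref{eq:rc} homeomorphically onto the set of minimizers of \eqref{eq:p}.
\end{thm}
\begin{proof}
Take $U_0$ and $L$ from Proposition \ref{prop:simplex}, and $\theta_{jl}$ and $\psi_j$ from Proposition \ref{prop:stairs}. Besides the eligible assets $1$ and $2$, we use assets named $[0]$, $[j]$ and $[j,l]$. Choose constants with $0<\underline c<\psi_j(\tau)<\overline c$ for all $j$ and all $\tau\in[1,2]$. Let $Z$ consist of all vectors $z$ with
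$$z_E=(1,\tau),\qquad z_{[j]}=\psi_j(\tau),\qquad z_{[j,l]}=\theta_{jl}(\tau),\qquad z_{[0]}\in\{\underline c,\overline c\}$$
for some $\tau\in[1,2]$, and put $K_2=K(Z)$.

Let $N$ exceed all entries of the bid-ask matrix of $K_2$. Let $K'$ be the cone generated by the unit vectors and all vectors $Ne^i-e^{i'}$ with $i\ne i'$. Every nonzero element of $K'$ has a positive inner product with every nonzero element of $K_2^+$. Let $K_1$ be generated by $K'$ and the vectors $e^{[0]}-e^{[j]}$, $j=1,\dots,d$. All its generators have a nonnegative component sum, so $K_1$ is a solvency cone by Corollary \ref{cor:gen}. For $\lambda\in\R^d_+$, put
$$x(\lambda)=(1-\one^T\lambda)\,e^{[0]}+\sum_j\lambda_je^{[j]}-\sum_{j,l}e^{[j,l]},$$
and let $\bar x=x(0)$. The feasible points of \eqref{eq:rc} are the points $x(\lambda)-x'$ with $\lambda\in\R^d_+$ and $x'\in K'$.

For $\tau\in[1,2]$, let $h(x,\tau)=\min\{z^Tx\mid z\in K_2^+,\ z_E=(1,\tau)\}$. On $K_2^+$ we have $z_1\le z_2\le2z_1$. Hence \eqref{eq:risk} and \eqref{eq:dual} give
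\begin{equation}\label{eq:order}
 R_{K_2}(x)\subseteq R_{K_2}(\tilde x)\iff\forall\tau\in[1,2]:\ h(x,\tau)\le h(\tilde x,\tau).
\end{equation}
Put $\Theta=\sum_{j,l}\theta_{jl}$. We claim that
\begin{equation}\label{eq:h}
 h(x(\lambda),\tau)=\psi(\tau)^T\lambda-\Theta(\tau)\qquad\text{for }\lambda\in\Delta .
\end{equation}
The vectors in $Z$ give ``$\le$''. Conversely, let $z\in K_2^+$ with $z_E=(1,\tau)$. By Proposition \ref{prop:prices}, $z_{[j,l]}$ is bounded above by each of $z_{[j]}$, $c_{jl}z_1$ and $c_{jl}z_2/\tau_l$. In particular, $z_{[j,l]}\le\theta_{jl}(\tau)$. For given $j$, choose $l^*$ with $\theta_{jl^*}(\tau)=\psi_j(\tau)$. Since $0\le\lambda_j\le1$,
$$\lambda_jz_{[j]}-\sum_lz_{[j,l]}\ \ge\ -(1-\lambda_j)z_{[j,l^*]}-\sum_{l\ne l^*}z_{[j,l]}\ \ge\ \lambda_j\psi_j(\tau)-\sum_l\theta_{jl}(\tau).$$
Summation over $j$ proves \eqref{eq:h}.

Next we show that every feasible point outside $x(\Delta)$ is strictly improved by a point of $x(\Delta)$. For nonzero $x'\in K'$, we have $h(x(\lambda)-x',\tau)<h(x(\lambda),\tau)$. It remains to consider $x(\lambda)$ with $\nu=\one^T\lambda\ne1$. If $\nu<1$, put $\lambda'=\lambda+(1-\nu)e^1\in\Delta$. Then
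$$h(x(\lambda),\tau)\le\psi(\tau)^T\lambda+(1-\nu)\underline c-\Theta(\tau)<h(x(\lambda'),\tau).$$
If $\nu>1$, put $\lambda'=\lambda/\nu\in\Delta$. Then
$$h(x(\lambda),\tau)\le\nu\,\psi(\tau)^T\lambda'-(\nu-1)\overline c-\Theta(\tau)<h(x(\lambda'),\tau).$$

By \eqref{eq:order} and \eqref{eq:h}, the minimizers of \eqref{eq:rc} are therefore exactly the points $x(\lambda)$ for which $\lambda\in\Delta$ is $\psi([1,2])$-efficient. By Proposition \ref{prop:stairs}, this means $\lambda\in\Opt(U_0)$. The linear map $x\mapsto L(x_{[1]},\dots,x_{[d]})$ sends $x(\lambda)$ to $L\lambda$. By Proposition \ref{prop:simplex}, it restricts to a bijection between the two sets of minimizers. As $\Opt(U_0)$ is compact, this bijection is a homeomorphism.
\end{proof}

\begin{rem}
Theorem \ref{thm:min} applies in particular to the efficient set of any multi-objective linear program over a nonempty polytope, with any number of objectives. Since the polytope $U_1$ in the proof of Proposition \ref{prop:stairs} has interior points, different minimizers of the constructed problem have different optimal values. Unlike in Theorem \ref{thm:three}, no polynomial bound on the number of assets is claimed.
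\end{rem}

\section{Conclusions}

For at most three eligible assets, the optimal values of the risk compensation problem, and its upper images other than $\R^q$, are exactly the positive polyhedra with the edge property. Each of them is realized with $2f+3$ assets. For four or more eligible assets further conditions are necessary, and we do not give an exact description. Up to a homeomorphism given by a linear map, two eligible assets already produce the sets of minimizers of all polyhedral convex set optimization problems with bounded domain.

\end{document}
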